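\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\wt}{wt}
\newcommand{\one}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Breakdown, convergence rates and spectral gaps of factorized sparse approximate inverses for singular M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bick and Nabben showed that the factorized sparse approximate inverse (FSAI) preconditioner of an irreducible singular M-matrix exists if a suitable pair of positions is left out of the pattern, and that the otherwise complete pattern gives a (1,2)-inverse. We determine, for every M-matrix, reducible or not, exactly which patterns avoid a breakdown. For these patterns the preconditioned matrix is an M-matrix with the same rank and index as the original one. For every pattern with non-singular local systems, a variant of the FSAI iteration converges monotonically, and its limit is a (1,2)-inverse if and only if the index is at most one. If the pattern contains that of $A^k$, the convergence factor is at most that of $k+1$ Jacobi steps for an associated non-singular submatrix. For connected graph Laplacians and symmetric patterns of this kind without breakdown, the effective condition number is at most $18+144\max\{1/\lambda,\tau\}/(k+1)$. Here $\lambda$ is the spectral gap under diagonal preconditioning and $\tau$ is a norm of the inverses of the local systems. The term $\tau$ cannot be omitted.
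\end{abstract}

\noindent{\bf AMS:} 65F08, 65F10, 65F50, 15A09

\section{Introduction}

Let $A$ be a large sparse M-matrix, possibly singular, and consider a consistent system
\[
Ax=b,\qquad A\in\mathbb R^{n,n}.
\]
Markov chains and graph Laplacians are the standard sources of such systems. The FSAI method of Kolotilina and Yeremin \cite{KY} preconditions them with two sparse triangular factors, whose rows or columns come from small independent local systems. A common choice of pattern is that of a power $A^k$, see \cite{Chow}. For non-singular M-matrices, it is shown in \cite{KY} that FSAI exists for all patterns and leads to an M-matrix and a convergent splitting.

For irreducible singular M-matrices, the related AINV method was studied by Benzi and T\r{u}ma \cite{BT}. The closest work to ours is that of Bick and Nabben \cite{BN}, who treat FSAI for these matrices. They remove the positions $(n,n-1)$ and $(n-1,n)$ from the pattern and note that any pair $(n,j)$, $(j,n)$ would do. They prove that the factors then exist and are non-negative, and that the preconditioned matrix is a singular M-matrix with positive diagonal. If no other position is removed, they obtain a (1,2)-inverse. Reducible matrices are not covered, and the quality of sparse patterns is examined by experiments only. Recent work on the symmetric case concerns the Kaporin condition number \cite{KW} or factors optimized for spectral objectives \cite{Brarda}.

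We strengthen the results of \cite{BN} in four ways.
\begin{enumerate}
\item For an arbitrary M-matrix we give a graph condition on the pattern that is necessary and sufficient for FSAI not to break down (Theorem \ref{th:break}).
\item Whenever the local systems are non-singular, FSAI preserves the index of the eigenvalue zero as well as its multiplicities (Theorem \ref{th:index}).
\item Every such pattern gives a monotone iteration, whose limit is a (1,2)-inverse exactly when the index is at most one (Theorem \ref{th:ginv}). The (1,2)-inverse of \cite{BN} is a case in which one step suffices. The rate comes from a sharp entrywise comparison, for non-singular M-matrices, of one FSAI step with $k+1$ Jacobi steps (Theorem \ref{th:comp}).
\item For connected graph Laplacians and symmetric patterns without breakdown, we bound the smallest positive eigenvalue of the preconditioned matrix from below, for every ordering (Theorem \ref{th:gap}). On periodic grids of fixed dimension the resulting bound has the correct order in both the grid size and the pattern radius.
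\end{enumerate}
The last result uses symmetry. For non-symmetric singular matrices our rate applies to the variant of FSAI in which certain diagonal scaling factors are set to zero, as in the (1,2)-inverse of \cite{BN}.

The main tool is a unique factorization of the walks in the graph of $A$. Sums over walks are a known way to analyze iterations \cite{CJW}, and random walks have been used to construct triangular preconditioners \cite{QS}. Our first two results have counterparts for other methods: graph conditions for the LU factorization of singular M-matrices are given in \cite{VC,MS}, and the invariance of the index under M-splittings is due to Schneider \cite{Sch}. We are not aware of earlier versions of the factorization or of the bounds above.

Section 2 collects facts on M-matrices, and Section 3 sets up the preconditioner. Section 4 contains the theorems and their proofs. Section 5 gives examples on their sharpness.

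\section{Singular M-matrices and generalized inverses}

Inequalities between matrices or vectors are entrywise. We write $V=\{1,\dots,n\}$, $\one$ for the vector of ones, and $A[X]$ for the principal submatrix on $X\subseteq V$. An \emph{M-matrix} is a matrix $sI-B$ with $B\ge0$ and $s\ge\rho(B)$; it may be singular. The \emph{index} $\ind(A)$ is the order of the largest Jordan block for the eigenvalue zero, and is $0$ if $A$ is non-singular.

\begin{definition}
A vertex $i\in V$ has \emph{access} to $j$ if $i=j$ or the directed graph of $A$ contains a path from $i$ to $j$. The \emph{classes} of $A$ are the equivalence classes of mutual access. A class $K$ is \emph{singular} if $A[K]$ is singular. Its \emph{top} is its largest element.
\end{definition}

Parts (1)--(3) of the next theorem are standard \cite[Chapter 6]{BP}. The statement on the index in (4) is Rothblum's theorem \cite{Rot}.

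\begin{theorem}\label{th:facts}
Let $A$ be an M-matrix.
\begin{enumerate}
\item[(1)] Principal submatrices and positive diagonal scalings of $A$ are M-matrices. If $A$ is non-singular, then $A^{-1}\ge0$ and $A^{-1}$ has a positive diagonal.
\item[(2)] If $A$ is singular, it has a null vector $x\ge0$. If it is also irreducible, then $x>0$.
\item[(3)] $A[X]$ is non-singular if and only if $X$ contains no singular class.
\item[(4)] The algebraic multiplicity of zero is the number of singular classes. The index is the largest number of distinct singular classes in a sequence in which each class has access to the next.
\end{enumerate}
\end{theorem}

A \emph{(1,2)-inverse} of $A$ is a matrix $X$ with $AXA=A$ and $XAX=X$. We use the following well-known test:
\begin{equation}\label{eq:rank}
\text{if } XAX=X, \text{ then}\quad AXA=A \iff \rank X=\rank A .
\end{equation}
Indeed, $XA$ is a projector of the same rank as $X$ whose kernel contains $\ker A$, and $A(I-XA)=0$ says that the two kernels are equal.

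Let $M$ be the diagonal matrix with $M_{ii}=a_{ii}$ if $a_{ii}>0$ and $M_{ii}=1$ otherwise. The \emph{Jacobi matrix} $J=I-M^{-1}A$ satisfies $J\ge0$ and $\rho(J)\le1$. A \emph{walk} of length $\ell\ge0$ is a sequence $\omega=(\omega_0,\dots,\omega_\ell)$ of vertices with $J_{\omega_{s-1}\omega_s}>0$ for $1\le s\le\ell$. Its weight $\wt(\omega)$ is the product of these entries.

\section{FSAI preconditioning}

A \emph{pattern} is a set $S\subseteq V\times V$ that contains all pairs $(i,i)$. Its lower and upper triangular parts are the patterns of the two factors. Put
\[
P_i=\{j<i:(i,j)\in S\},\qquad Q_j=\{i<j:(i,j)\in S\}.
\]
In \cite{KY,BN}, a lower triangular $L_G$ and an upper triangular $U_G$, both supported in $S$, are determined by
\[
(L_GA)_{ij}=\delta_{ij}\quad((i,j)\in S,\ i\ge j),\qquad
(AU_G)_{ij}=\delta_{ij}\quad((i,j)\in S,\ i\le j).
\]
The coefficient matrices of these systems are $A[P_i\cup\{i\}]$ and $A[Q_i\cup\{i\}]$. We say that FSAI \emph{breaks down} if one of them is singular or if some diagonal entry of $L_GAU_G$ is not positive.

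It is convenient to give the factors a unit diagonal, as is done in AINV. This requires less of the pattern.

\begin{definition}
The pattern $S$ is \emph{admissible} if no $P_i$ and no $Q_i$ contains a singular class. It has \emph{level $k$} if $(i,j)\in S$ whenever there is a walk of length at most $k$ from $i$ to $j$.
\end{definition}

Thus level $k$ means that $S$ contains the structural pattern of $A^k$. Every pattern has level $0$. If $A$ is irreducible or non-singular, every pattern is admissible.

By Theorem \ref{th:facts}(3), admissibility says exactly that the local systems $A[P_i]$ and $A[Q_i]$ are non-singular. Then there are unique unit lower and upper triangular matrices $L$ and $U$, supported in $S$, with
\begin{equation}\label{eq:LU}
(LA)_{ij}=0\quad(j\in P_i),\qquad (AU)_{ij}=0\quad(i\in Q_j).
\end{equation}
We set
\[
C=LAU,\qquad D=\diag(d_1,\dots,d_n)=\diag(C),\qquad G=UD^{-1}L,
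\]
where $G$ is defined if all $d_i$ are positive. Note that $GA=U(D^{-1}C)U^{-1}$.

If all $A[P_i\cup\{i\}]$ and $A[Q_i\cup\{i\}]$ are non-singular, then $S$ is admissible, and $L_G$ and $U_G$ arise from $L$ and $U$ by positive row and column scalings, respectively. These scalings cancel in $G$. In the absence of a breakdown, the preconditioned matrix of \cite{KY,BN} is therefore similar to $GA$.

Replacing $A$ by $M^{-1}A=I-J$ replaces $L,U,C,G$ by $M^{-1}LM$, $U$, $M^{-1}C$, $GM$, and leaves $GA$ unchanged. Whenever we work with walks, we may and do assume $A=I-J$.

\section{Main results}

We begin by describing $L$, $U$ and $C$ in terms of walks. Let $\omega$ be a walk of length $\ell$ from $i$ to $j$. It is an \emph{$L$-walk} if $\omega_1,\dots,\omega_\ell\in P_i$, and a \emph{$U$-walk} if $\omega_0,\dots,\omega_{\ell-1}\in Q_j$. Walks of length zero are of both kinds. For $\ell\ge1$ put
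\[
\alpha=\min\{s\ge1:\omega_s\notin P_i\},\qquad
\beta=\max\{s\le\ell-1:\omega_s\notin Q_j\},
\]
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. We call $\omega$ a \emph{link} if $0\le\beta<\alpha\le\ell$. A link is \emph{closed} if $i=j$ and \emph{open} otherwise. All interior vertices of a link lie in $P_i\cup Q_j$.

\begin{proposition}\label{pr:walk}
Let $A=I-J$ be an M-matrix and let $S$ be admissible.
\begin{enumerate}
\item[(1)] Every walk is, in exactly one way, the concatenation of a $U$-walk, a possibly empty sequence of links, and an $L$-walk.
\item[(2)] The entries $L_{ij}$, $U_{ij}$ and $W_{ij}$, where $W=I-C$, are the total weights of the $L$-walks, the $U$-walks and the links from $i$ to $j$, respectively.
\item[(3)] Every open link $\omega$ has positions $s<s'$ with $(\omega_s,\omega_{s'})\notin S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We compute with formal, possibly infinite, real linear combinations of walks. The product of two walks is their concatenation if the first ends where the second starts, and zero otherwise. The unit $1$ is the sum of the walks of length zero. If $\mathcal X$ involves only walks of positive length, then $1-\mathcal X$ has the inverse $\sum_{r\ge0}\mathcal X^r$.

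Let $\mathcal J,\mathcal L,\mathcal U,\mathcal W$ be the sums of all walks of length one, all $L$-walks, all $U$-walks and all links. In $\mathcal L-\mathcal L\mathcal J$ the $L$-walks of positive length cancel. Hence $\mathcal L(1-\mathcal J)=1-\mathcal E$, where $\mathcal E$ is the sum of the walks with $\alpha=\ell$. The coefficient of a walk of positive length in $\mathcal U-\mathcal E\mathcal U$ is
\[
[\,\beta=-\infty\,]-[\,\alpha\le\ell\text{ and }\beta<\alpha\,],
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. If $\beta=-\infty$, then $i\in Q_j$, so $j>i$, $j\notin P_i$ and $\alpha\le\ell$. In this case the brackets cancel. We obtain
\begin{equation}\label{eq:formal}
\mathcal L(1-\mathcal J)\,\mathcal U=1-\mathcal W .
\end{equation}
Since $\mathcal L$ and $\mathcal U$ are invertible, it follows that
\begin{equation}\label{eq:parse}
(1-\mathcal J)^{-1}=\sum_{r\ge0}\mathcal U\,\mathcal W^r\mathcal L .
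\end{equation}
The left side contains every walk exactly once. This proves (1).

Now replace each walk $\omega$ from $i$ to $j$ by the matrix $\wt(\omega)e_ie_j^T$. This substitution respects products of absolutely convergent series. By admissibility $\rho(J[P_i])<1$, so the series $\mathcal L$ converges. Row $i$ of its sum has a one in position $i$ and the entries $(J_{ij})_{j\in P_i}(I-J[P_i])^{-1}$ on $P_i$. This is the solution of \eqref{eq:LU}. The same argument applies to $\mathcal U$, and \eqref{eq:formal} gives (2).

Finally, consider an open link from $i$ to $j$. If $i>j$, all vertices after the first are smaller than $i$. Since $\omega_\alpha\notin P_i$, we get $(\omega_0,\omega_\alpha)\notin S$. If $i<j$, all vertices before the last are smaller than $j$, and $(\omega_\beta,\omega_\ell)\notin S$.
\end{proof}

The first theorem replaces the sufficient condition of \cite{BN} by an exact one and removes irreducibility. For a singular class $K$ with top $z$, consider the condition
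\begin{equation}\label{eq:cond}
\begin{gathered}
\text{there is a walk in $K\setminus\{z\}$, possibly of length zero, from a vertex $a$}\\
\text{to a vertex $b$ such that $(z,a)\notin S$ and $(b,z)\notin S$.}
\end{gathered}
\end{equation}
The setting of \cite{BN} is $K=V$ and $a=b=n-1$.

\begin{theorem}\label{th:break}
Let $A$ be an M-matrix and $S$ a pattern.
\begin{enumerate}
\item[(1)] If $S$ is admissible, then $L,U\ge0$ and $C$ is an M-matrix. Moreover, $d_i=0$ if and only if $i$ is the top of a singular class for which \eqref{eq:cond} fails.
\item[(2)] FSAI does not break down if and only if $S$ is admissible and \eqref{eq:cond} holds for every singular class.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Proposition \ref{pr:walk} gives $L,U,W\ge0$. For $0<\theta<1$, give each walk of length $\ell$ the weight $\theta^\ell\wt(\omega)$, and denote the resulting matrices by $L_\theta,U_\theta,W_\theta$. By \eqref{eq:parse},
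\[
\sum_{r\ge0} W_\theta^r\le\sum_{r\ge0} U_\theta W_\theta^rL_\theta=(I-\theta J)^{-1}.
\]
So $\rho(W_\theta)<1$. Letting $\theta\to1$ gives $\rho(W)\le1$, and $C=I-W$ is an M-matrix.

Let $K$ be the class of $i$. A \emph{return} is a walk of positive length from $i$ to $i$ with no interior vertex equal to $i$. Returns stay in $K$. Let $r_i$ be their total weight. If $K$ is non-singular, then $\sum_m r_i^m=\sum_m(J[K]^m)_{ii}<\infty$, so $r_i<1$. If $K$ is singular, then $J[K]$ is diagonally similar to an irreducible stochastic matrix. The similarity preserves the weights of returns, so $r_i=1$ by recurrence.

Every closed link at $i$ is a return, and $d_i=1-W_{ii}$. Thus $d_i=0$ if and only if $K$ is singular and every return is a link. A return satisfies $\beta\ge0$ and $\alpha\le\ell$, so it fails to be a link exactly when $\alpha\le\beta$. This means that it contains a subwalk in $K\setminus\{i\}$ from some $a\notin P_i$ to some $b\notin Q_i$. Conversely, any such walk extends to a return, by adding shortest paths from $i$ to $a$ and from $b$ to $i$. If $i$ is not the top $z$ of $K$, we can take $a=b=z$. If $i=z$, the existence of such a walk is \eqref{eq:cond}.

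(2) Necessity follows from (1) and Section 3. For sufficiency it remains to check that no $P_i\cup\{i\}$ or $Q_i\cup\{i\}$ contains a singular class $K$. By admissibility, $i$ would have to be the top of $K$. But then the vertices $a\notin P_i$ and $b\notin Q_i$ in \eqref{eq:cond} exclude this.
\end{proof}

The matrices $A$ and $C$ clearly have the same rank. The index, which decides whether a stationary iteration can converge, is in general not invariant under multiplication by triangular matrices. For the FSAI factors it is.

\begin{theorem}\label{th:index}
Let $A$ be an M-matrix and let $S$ be admissible. The singular classes of $A$ and of $C$ have the same tops, and the access relation between these tops is the same. Hence zero has the same geometric multiplicity, algebraic multiplicity and index for $A$ and $C$.

If all $d_i$ are positive, the same holds for $GA$, and all eigenvalues $\mu$ of $GA$ satisfy $|\mu-1|\le1$. In this case, for $0<\theta<1$, the powers of $I-\theta GA$ converge if and only if $\ind(A)\le1$.
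\end{theorem}

\begin{proof}
By Proposition \ref{pr:walk}, a nonzero entry of $L$, $U$ or $C$ in position $(i,j)$ implies that $i$ has access to $j$ in $A$. So every class of $C$ lies in a class $K$ of $A$, and $C[K]=L[K]A[K]U[K]$. Thus $C[K]$ is singular if and only if $A[K]$ is. If $K$ is singular with top $z$ and $K^\circ=K\setminus\{z\}$, triangularity gives
\begin{equation}\label{eq:block}
C[K^\circ]=L[K^\circ]A[K^\circ]U[K^\circ],
\end{equation}
which is non-singular. Therefore $K$ contains exactly one singular class of $C$, and its top is $z$.

Let $K\ne K'$ be singular classes of $A$ with tops $z,z'$, and suppose that $z$ has access to $z'$ in $A$. Choose a walk that starts at $z$, visits all of $K$, moves to $K'$, visits all of $K'$ and ends at $z'$. Factor it as in Proposition \ref{pr:walk}(1). Suppose that the $U$-walk has positive length and ends at $j$. Then $j>z$, so $j\notin K$. The $U$-walk therefore includes the whole tour of $K$, and $K\subseteq Q_j$. This contradicts admissibility. In the same way the $L$-walk has length zero. So the walk is a sequence of links, and $z$ has access to $z'$ in $C$. The converse was noted above, and Theorem \ref{th:facts}(4) gives the first assertion.

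The M-matrix $D^{-1}C$ is similar to $GA$ and has the same graph and singular classes as $C$. The matrix $I-D^{-1}C$ is non-negative with spectral radius at most one, so $|\mu-1|\le1$. Consequently $|1-\theta\mu|<1$ for $\mu\ne0$, and the last assertion follows.
\end{proof}

We turn to rates of convergence, first in the non-singular case. Given sets $R_a\subseteq V$ with $a\in R_a$, define the \emph{exit matrix} $H$ as follows: $H_{ab}$ is the total weight of the walks from $a$ to $b$ whose last vertex is their only vertex outside $R_a$.

\begin{theorem}\label{th:comp}
Let $A$ be a non-singular M-matrix and $T=I-GA$.
\begin{enumerate}
\item[(1)] If $S$ has level $k$, then for all $m\ge0$
\[
0\le T^mA^{-1}\le J^{m(k+1)}A^{-1},\qquad\text{and}\qquad \rho(T)\le\rho(J)^{k+1}.
\]
\item[(2)] If $R_a\times R_a\subseteq S$ for all $a$, then $0\le T^mA^{-1}\le H^mA^{-1}$ for all $m\ge0$, and $\rho(T)\le\rho(H)$.
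\end{enumerate}
\end{theorem}

\begin{proof}
Assume $A=I-J$; this only multiplies the inequalities by $M$ on the right. Write $C=D-N$ and $F=D^{-1}N\ge0$. Since $C$ is a non-singular M-matrix, $\rho(F)<1$. From $T=UFU^{-1}$ and $A^{-1}=UC^{-1}L$ we get
\begin{equation}\label{eq:tail}
T^mA^{-1}=\sum_{r\ge m}U(D^{-1}N)^rD^{-1}L .
\end{equation}
Here $N$ sums the open links, and $D^{-1}=\sum_{p\ge0}\diag(W)^p$ sums the sequences of closed links. Let $\nu(\omega)$ be the number of open links in the factorization of $\omega$. By the uniqueness in Proposition \ref{pr:walk}(1), the $(i,j)$ entry of \eqref{eq:tail} is the total weight of the walks from $i$ to $j$ with $\nu(\omega)\ge m$, each counted once.

(1) By Proposition \ref{pr:walk}(3), every open link has length at least $k+1$. So these walks have length at least $m(k+1)$, and all walks of such length sum to $J^{m(k+1)}A^{-1}$.

(2) Cut a walk into blocks of consecutive vertices. A block that starts at $a$ continues as long as the walk stays in $R_a$, and the next block starts at the first vertex outside $R_a$. The walks with at least $m+1$ blocks sum to $H^mA^{-1}$. By Proposition \ref{pr:walk}(3), no open link lies within one block. Each open link therefore contains a step from one block to the next, and different links use different steps. So $\omega$ has at least $\nu(\omega)+1$ blocks.

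In both cases the bound on $\rho(T)$ follows from $\|T^m\|_\infty\le\|T^mA^{-1}\|_\infty\|A\|_\infty$ by taking $m$-th roots.
\end{proof}

Now let $A$ be singular. Let $Z$ be the set of tops of its singular classes and $Y=V\setminus Z$. By Theorem \ref{th:break}, $d_i>0$ for $i\in Y$. Extending the definition in \cite{BN}, let $D^-$ be the diagonal matrix with entries $1/d_i$ on $Y$ and $0$ on $Z$. Consider the iteration
\[
X_0=0,\qquad X_{m+1}=X_m+UD^-L\,(I-AX_m).
\]
The vectors $X_mb$ are the iterates for $Ax=b$ with preconditioner $UD^-L$ and starting vector zero. Condition \eqref{eq:cond} is not needed here.

\begin{theorem}\label{th:ginv}
Let $A$ be a singular M-matrix and let $S$ be admissible. Let $k\ge0$ be such that the restriction of $S$ to $Y\times Y$ has level $k$ for $A[Y]$.
\begin{enumerate}
\item[(1)] The matrices $X_m$ increase to a limit $X\ge0$ with $XAX=X$. This limit is a (1,2)-inverse of $A$ if and only if $\ind(A)=1$.
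\item[(2)] We have $\limsup_{m}\|X-X_m\|^{1/m}\le\rho(J[Y])^{k+1}<1$.
\item[(3)] If $A$ is irreducible, then $X=A[Y]^{-1}\oplus0$ for every pattern, and
\[
0\le X-X_m\le \big(J[Y]^{m(k+1)}A[Y]^{-1}\big)\oplus0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U_Y$ consist of the columns of $U$ in $Y$, and $L_Y$ of the rows of $L$ in $Y$. Then $UD^-L=U_YD[Y]^{-1}L_Y$ and $L_YAU_Y=C[Y]$. With $F_Y=I-D[Y]^{-1}C[Y]\ge0$, induction gives
\[
X_m=U_Y\sum_{r<m}F_Y^r\,D[Y]^{-1}L_Y .
\]
By Theorem \ref{th:index}, $Y$ contains no singular class of $C$. So $\rho(F_Y)<1$, and $X_m$ increases to $X=U_YC[Y]^{-1}L_Y$. This matrix satisfies $XAX=X$ and has rank $n-|Z|$. Since $|Z|$ is the algebraic multiplicity of zero, $\rank A=n-|Z|$ holds exactly when $\ind(A)=1$. Now (1) follows from \eqref{eq:rank}.

After a permutation, $F_Y$ is block triangular with diagonal blocks indexed by the sets $K\cap Y$, where $K$ is a class of $A$. An $L$-walk or $U$-walk between two vertices of $K\cap Y$ stays in $K$ and does not exceed its larger endpoint. It therefore stays in $K\cap Y$. Hence $L[K\cap Y]$ and $U[K\cap Y]$ are the FSAI factors of the non-singular M-matrix $A[K\cap Y]$ for the restricted pattern, which has level $k$. By \eqref{eq:block}, or its analogue for non-singular $K$, their product with $A[K\cap Y]$ is $C[K\cap Y]$. Theorem \ref{th:comp} bounds the spectral radius of this block of $F_Y$ by $\rho(J[K\cap Y])^{k+1}\le\rho(J[Y])^{k+1}$. As $A[Y]$ is non-singular, $\rho(J[Y])<1$. This proves (2).

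If $A$ is irreducible, then $Y=\{1,\dots,n-1\}$ and $UD^-L=G_Y\oplus0$, where $G_Y$ is the FSAI preconditioner of $A[Y]$. Thus $X_m=\big(A[Y]^{-1}-(I-G_YA[Y])^mA[Y]^{-1}\big)\oplus0$, and (3) follows from Theorem \ref{th:comp}.
\end{proof}

If $A$ is irreducible and $Y\times Y\subseteq S$, we may let $k\to\infty$ in (3). This gives $UD^-L=X_1=X$, which is Theorem 4.6 of \cite{BN}.

The number $1-\rho(J[Y])$ can be much smaller than the spectral gap of $J$. For the complete graph the first is $1/(n-1)$, while the second exceeds one. Our last theorem concerns the full preconditioner $G$ and uses the true gap.

Let $A$ be the Laplacian of a connected weighted graph with $n\ge2$ vertices, that is, a symmetric irreducible M-matrix with $A\one=0$. Let $S$ be symmetric, so that $P_i=Q_i$ and $L=U^T$. By Theorem \ref{th:break}, there is no breakdown if and only if $P_n\ne\{1,\dots,n-1\}$. In that case the eigenvalues of $GA$ are real, lie in $[0,2]$, and zero is simple. Denote by $\gamma$ and $\lambda$ the smallest positive eigenvalues of $GA$ and $M^{-1}A$. Let $\kappa(GA)$ be the largest eigenvalue of $GA$ divided by $\gamma$. Put
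\[
\tau=\max_i\big\|A[P_i]^{-1}M[P_i]\,\one\big\|_\infty ,
\]
where an empty $P_i$ contributes zero. This is the largest expected time that the random walk with transition matrix $J$ needs to leave one of the sets $P_i$. It can be computed with one more right-hand side in each local system.

\begin{theorem}\label{th:gap}
Let $A$ be the Laplacian of a connected weighted graph, and let $S$ be symmetric with $P_n\ne\{1,\dots,n-1\}$. Let $\eps>0$ satisfy $\eps\le\lambda/8$ and $\eps\tau\le1/8$. Let $G_\eps$ be the FSAI preconditioner of $A_\eps=A+\eps M$ for the same pattern. Then
\begin{equation}\label{eq:gap}
\gamma\ge\tfrac19\big(1-\rho(I-G_\eps A_\eps)\big).
\end{equation}
In particular, if $S$ has level $k$, then
\begin{equation}\label{eq:kappa}
\kappa(GA)\le18+\frac{144\,\max\{1/\lambda,\tau\}}{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
Multiply $A$ by a constant so that $\one^TM\one=1$. For vectors $p,q$ write
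\[
\langle p,q\rangle=p^TMq,\qquad \|p\|^2=\langle p,p\rangle,\qquad \bar p=\langle p,\one\rangle,\qquad E(p)=p^TAp .
\]
By the definition of $\lambda$,
\begin{equation}\label{eq:poinc}
\|p-\bar p\one\|^2\le E(p)/\lambda .
\end{equation}
Let $U_\eps,C_\eps,D_\eps$ belong to $A_\eps$, and let $u_i$ and $u_i^\eps$ be the columns of $U$ and $U_\eps$.

\emph{Step 1: two test vectors.} There are nonzero vectors $f,g\ge0$ with disjoint supports such that
\begin{equation}\label{eq:test}
f^TCf\le\gamma f^TDf,\qquad g^TCg\le\gamma g^TDg .
\end{equation}
To find them we split an eigenvector by sign, a classical device (cf.\ \cite{Fie}). Let $Cx=\gamma Dx$ with $x\ne0$. If $x$ has entries of both signs, write $x=f-g$ with $f,g\ge0$ of disjoint supports. Then $f^TCg\le0$, so $f^TCf\le f^TCx=\gamma f^TDf$, and likewise for $g$. Otherwise we may assume $x\ge0$. Take $f=x$ and let $g\ge0$ be a null vector of $C$. Their supports are disjoint because $f^TDg=0$.

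\emph{Step 2: one of them stays away from the constants.} Put $v=U_\eps f\ge0$. Since $A_\eps\one=\eps M\one$, the vectors $\bar v\one$ and $v-\bar v\one$ are orthogonal in the inner product defined by $A_\eps$. Their norms in this inner product are
\[
c=\sqrt\eps\,\bar v,\qquad \sigma=\big(E(v)+\eps\|v-\bar v\one\|^2\big)^{1/2}.
\]
Define $c',\sigma'$ in the same way from $g$. The matrix $C_\eps$ is an M-matrix, and $f,g$ have disjoint supports. By the Cauchy--Schwarz inequality,
\[
0\ge f^TC_\eps g=(U_\eps f)^TA_\eps(U_\eps g)\ge cc'-\sigma\sigma'.
\]
So $c\le\sigma$ or $c'\le\sigma'$, and we may assume the former. With $a=E(v)^{1/2}$, inequality \eqref{eq:poinc} and $\eps\le\lambda/8$ give
\begin{equation}\label{eq:angle}
c^2\le\sigma^2\le\tfrac98a^2,\qquad f^TC_\eps f=c^2+\sigma^2\le\tfrac94a^2 .
\end{equation}

\emph{Step 3: removing the shift.} The vector $h_i=u_i-u_i^\eps$ is supported in $P_i$. By \eqref{eq:LU}, its restriction to $P_i$ satisfies
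\begin{equation}\label{eq:h}
h_i[P_i]=\eps A[P_i]^{-1}M[P_i]\,u_i^\eps[P_i]\ge0 .
\end{equation}
Thus $Ah_i=\eps Mu_i^\eps$ on $P_i$, and $Ah_i\le0$ outside $P_i$. In particular $Ah_i\le\eps Mu_i^\eps$ everywhere. Multiplying \eqref{eq:h} by $\one^TM[P_i]$ and using the symmetry of $A[P_i]$, we also get $\langle h_i,\one\rangle\le\eps\tau\langle u_i^\eps,\one\rangle$.

Put $h=\sum_if_ih_i=Uf-v$. Since $f\ge0$, we have
\[
h\ge0,\qquad Ah\le\eps Mv,\qquad \bar h\le\bar v/8 .
\]
With $b=E(h)^{1/2}$, these inequalities and \eqref{eq:poinc} yield
\[
b^2\le\eps\langle h,v\rangle
=\eps\bar h\bar v+\eps\langle h-\bar h\one,\,v-\bar v\one\rangle
\le\frac{c^2}8+\frac{ab}8 .
\]
Hence $b\le c/\sqrt8+a/8$, and \eqref{eq:angle} gives $b\le3a/8+a/8=a/2$. By the triangle inequality, $E(Uf)^{1/2}\ge a-b\ge a/2$. Together with \eqref{eq:angle} and \eqref{eq:test} this shows
\begin{equation}\label{eq:nine}
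f^TC_\eps f\le\tfrac94a^2\le9E(Uf)=9f^TCf\le9\gamma f^TDf .
\end{equation}

\emph{Step 4: conclusion.} Since $h_i^TAu_i=0$, we have $(D_\eps)_{ii}\ge E(u_i^\eps)=E(u_i)+E(h_i)\ge d_i$. So \eqref{eq:nine} implies $f^TC_\eps f\le9\gamma f^TD_\eps f$. The smallest eigenvalue of $D_\eps^{-1}C_\eps$ is therefore at most $9\gamma$. This matrix is similar to $G_\eps A_\eps$, which proves \eqref{eq:gap}.

The Jacobi matrix of $A_\eps$ is $J/(1+\eps)$. If $S$ has level $k$, Theorem \ref{th:comp}(1) gives
\[
9\gamma\ge1-(1+\eps)^{-(k+1)}\ge\frac{(k+1)\eps}{1+(k+1)\eps}.
\]
Choose $1/\eps=8\max\{1/\lambda,\tau\}$ and use $\kappa(GA)\le2/\gamma$ to obtain \eqref{eq:kappa}.
\end{proof}

Diagonal preconditioning has an effective condition number between $1/\lambda$ and $2/\lambda$. So when $\tau\le1/\lambda$, a pattern of level $k$ improves on it by a factor of order at least $k+1$, until the condition number is bounded by a constant.

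\section{Examples}

The following examples are all worked out analytically. The first shows that the direction of the walk in \eqref{eq:cond} matters.

\begin{example}
Let $A=I-J$, where $J$ is the permutation matrix of the cycle $1\to2\to\dots\to n\to1$. Let $S$ contain all pairs except $(n,a)$ and $(b,n)$, where $a,b<n$. All systems for $L_G$ and $U_G$ are uniquely solvable. By Theorem \ref{th:break}, FSAI succeeds if $a\le b$, whereas $d_n=0$ if $a>b$. The restriction in \cite{BN} covers the case $a=b$.
\end{example}

The exponent $k+1$ in Theorem \ref{th:comp} is best possible for every $k$.

\begin{example}
Let $n=2k+2$ and $0<\theta<1$. Let $A=I-J$, where $J$ is $\theta$ times the permutation matrix of the cycle $n\to n-1\to\dots\to1\to n$. Take the smallest pattern of level $k$. Then
\[
P_n=\{k+2,\dots,2k+1\},\qquad Q_{k+1}=\emptyset,\qquad P_{k+1}=Q_n=\{1,\dots,k\}.
\]
The two halves of the cycle, from $n$ to $k+1$ and back, are open links of weight $\theta^{k+1}$. Since $D\le I$, the non-negative matrix $D^{-1}N$ has entries at least $\theta^{k+1}$ in positions $(n,k+1)$ and $(k+1,n)$. Hence $\rho(T)=\theta^{k+1}=\rho(J)^{k+1}$.
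\end{example}

By Theorem \ref{th:comp}, the convergence factor of FSAI for a non-singular M-matrix is never worse than that of the Jacobi method. For singular matrices, in contrast, FSAI can reduce the spectral gap drastically, even under the restriction of \cite{BN}. This is why $\tau$ appears in Theorem \ref{th:gap}.

\begin{example}
Let $A=nI-\one\one^T$ with $n\ge4$, so that $\lambda=n/(n-1)$. Put $X=\{1,\dots,n-2\}$. Take the symmetric pattern with $P_{n-1}=P_n=X$ and $P_i=\emptyset$ for $i\in X$. By \eqref{eq:LU}, $C$ is the direct sum of $A[X]$ and a singular block of order two with positive diagonal. The eigenvalues of $GA$ are therefore $0$, $2/(n-1)$, $n/(n-1)$ and $2$. From $A[X]\one=2\one$ we get $\tau=(n-1)/2$. Thus
\[
\gamma=1/\tau,\qquad \kappa(GA)=2\tau=n-1,
\]
while diagonal preconditioning has effective condition number one. So \eqref{eq:kappa} is attained up to a constant factor with $k=0$.
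\end{example}

On grids, Theorem \ref{th:comp}(2) improves the gain from $k+1$ to $(k+1)^2$, and this order is exact.

\begin{example}
Let $A$ be the Laplacian of the periodic grid $(\mathbb Z/N\mathbb Z)^d$ with $N\ge8$, with the vertices numbered \emph{in any order}. Let $S$ consist of the pairs at graph distance at most $k$, where $0\le k\le N/8$. There is no breakdown, since some vertex is at distance more than $k$ from vertex $n$. We claim that
\begin{equation}\label{eq:grid}
\frac{(k+1)^2}{40\,d^2N^2}\le\gamma\le\frac{80\,(k+1)^2}{dN^2}.
\end{equation}
The largest eigenvalue of $GA$ lies in $[1,2]$, because $D^{-1}C$ has a unit diagonal. So \eqref{eq:grid} shows that $\kappa(GA)$ is of order $N^2/(k+1)^2$ for fixed $d$.

We have $\lambda=(1-\cos(2\pi/N))/d$, which lies between $8/(dN^2)$ and $2\pi^2/(dN^2)$. Fix a vertex $a$, and let $\varphi$ be the squared Euclidean distance from $a$. For $r\le N/4$ we have $J\varphi=\varphi+1$ on the graph ball of radius $r$ about $a$. By optional stopping, the random walk leaves this ball in expected time at most $(r+1)^2$, from any starting point in it. Hence $\tau\le(k+1)^2\le N^2/16$, and Theorem \ref{th:gap} applies with $\eps=1/(dN^2)$.

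Let $R_a$ be the ball of radius $\lfloor k/2\rfloor$ about $a$, so that $R_a\times R_a\subseteq S$. Let $(\xi_s)$ be the random walk started at $a$, and let $\eta$ be its exit time from $R_a$. Then $\varphi(\xi_\eta)\ge q:=(k+1)^2/(4d)$. The function $\psi=1+\eps\varphi$ satisfies $J\psi\le(1+\eps)\psi$ on $R_a$. So $(1+\eps)^{-s}\psi(\xi_s)$ is a supermartingale up to time $\eta$, and
\[
\mathbb E\,(1+\eps)^{-\eta}\le\frac1{1+\eps q}.
\]
The left side is the sum of row $a$ of the exit matrix of $A_\eps$. Theorem \ref{th:comp}(2) and \eqref{eq:gap} now give $9\gamma\ge\eps q/(1+\eps q)$. Since $\eps q\le1/64$, we get $\gamma\ge\eps q/10$, which is the lower bound in \eqref{eq:grid}.

For the upper bound, recall that $GM$ is the FSAI preconditioner of $I-J$. By Proposition \ref{pr:walk}, it sums the walks whose factorization has no open link, each counted once. Such a walk stays within distance $k$ of one vertex, and hence within distance $2k$ of its starting point. The row sums of $GM$ are therefore at most $(2k+1)^2$, by the bound on exit times. As $GM=2dG$ is symmetric positive definite, the Courant--Fischer theorem gives $\gamma\le\rho(GM)\lambda\le(2k+1)^2\lambda$. This proves \eqref{eq:grid}.
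\end{example}

\end{document}
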